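# Exact Error Asymptotics Just Above the Critical Rate for Classical Data Compression with Noncommuting Full-Rank Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length compression of a memoryless source $\{p(x),\rho_x\}$ whose decoder holds the quantum side information $\rho_x$. The known lower bound on the error exponent meets the sphere-packing bound of Cheng, Hanson, Datta and Hsieh only up to a critical rate. We determine the optimal error probability, up to a factor $1+o(1)$, on a source-dependent interval of rates above it. We assume that every $p(x)\rho_x$ is positive definite and that $\sum_x\sqrt{p(x)\rho_x}$ fails to commute with some $\rho_x$. The alphabet and the dimension are finite but otherwise arbitrary. On this interval the optimal error probability is asymptotic to $Kn^{-1/2}e^{-nE_{\rm r}(R)}$, where $E_{\rm r}$ is the random coding exponent and $K$ is explicit. Thus the sphere-packing exponent is not attained there, and random binning is optimal including the constant.

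## 1. Introduction

In Slepian–Wolf coding with quantum side information, Alice observes $n$ letters of a memoryless source and sends Bob a message of rate $R$. Bob recovers the letters by measuring quantum systems correlated with them. The optimal error probability $P_{\rm e}^*(n,R)$ vanishes as $n\to\infty$ when $R>H(X|B)_\rho$ [1]. This paper concerns how fast it vanishes.

The decay exponent lies between the random coding exponent $E_{\rm r}(R)$ and the sphere-packing exponent $E_{\rm sp}(R)$. These agree up to the critical rate $R_{\rm cr}$ and differ at every larger rate. We close this gap on an interval above $R_{\rm cr}$ for all sources satisfying the following condition.

**Assumption (A).** Every $p(x)\rho_x$ is positive definite, and $\sum_{x'}\sqrt{p(x')\rho_{x'}}$ fails to commute with at least one $\rho_x$.

For full-rank states that do not all commute, (A) holds for every positive $p$ such that $\sqrt p$ lies outside a proper linear subspace. For two such states it holds for every positive $p$.

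Under (A) we prove an achievability bound (Theorem 1) and a converse for all codes (Theorem 2) whose ratio tends to one. Table 1 compares the regimes.

| Rate | Earlier bounds on $P^*_{\rm e}$ | This paper, under (A) |
|---|---|---|
| $H(X\vert B)_\rho<R\le R_{\rm cr}$ | $e^{-nE_{\rm r}(R)+O(\log n)}$ | |
| $R_{\rm cr}<R<R_{\rm cr}+\delta$ | exponent in $[E_{\rm r}(R),E_{\rm sp}(R)]$ | $(1+o(1))Kn^{-1/2}e^{-nE_{\rm r}(R)}$ |

*Table 1. The large deviation regime on both sides of the critical rate.*

### 1.1 Prior Works

Cheng, Hanson, Datta and Hsieh [2] proved the sphere-packing bound for this problem, together with an achievable exponent weaker than $E_{\rm r}$. Their converse is the source coding counterpart of Dalai's bound [3]. Renes [4] showed that $E_{\rm r}$ is achievable, and Cheng and Liu [5] proved $P_{\rm e}^*\le1.102\,e^{-nE_{\rm r}(R)}$ for every $n$. On our interval, we improve the converse of [2] by an exponential factor and the bound of [5] by a factor of order $\sqrt n$.

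For the classical binary symmetric channel with crossover probability at least $0.046$, Barg and McGregor [6] showed that the random coding exponent remains exact past the critical rate; see also Burnashev [7]. As in their work, we count confusable pairs using positivity, though we do not use distance distributions.

Our decoder is Holevo's quadratically weighted measurement [8, 9]. The converse borrows the Nussbaum–Szkoła distribution [10], the idea of blowing up [11], and the noise operators and orthogonal decompositions of discrete Fourier analysis [12].

Section 2 describes the protocol, Section 3 states the results, and Section 4 fixes notation. Section 5 proves the theorems, with two propositions deferred to the appendices. Section 6 discusses what remains open.

## 2. Classical Data Compression with Quantum Side Information (Slepian–Wolf Coding)

Let $\rho_{XB}=\sum_{x\in\mathcal X}p(x)|x\rangle\langle x|\otimes\rho_x$, with $\mathcal X$ finite and $d=\dim\mathcal H_B<\infty$. Logarithms are natural. An $(n,R)$-code consists of an encoder $f:\mathcal X^n\to\{1,\dots,M\}$, where $M=\lceil e^{nR}\rceil$, and a POVM $\{\Pi^{(w)}_{\mathbf x}\}_{\mathbf x}$ for each message $w$. Its error probability is
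$$P_{\rm e}=\sum_{\mathbf x}p(\mathbf x)\operatorname{Tr}\big[\rho_{\mathbf x}(1-\Pi^{(f(\mathbf x))}_{\mathbf x})\big].$$
The minimum over codes is $P_{\rm e}^*(n,R)$. Randomized encoders do not lower it.

The function $E_0(s)=-\log\operatorname{Tr}\big(\sum_x(p(x)\rho_x)^{1/(1+s)}\big)^{1+s}$ is concave [2]. Set
$$E_{\rm r}(R)=\max_{0\le s\le1}\{E_0(s)+sR\},\qquad E_{\rm sp}(R)=\sup_{s\ge0}\{E_0(s)+sR\},\qquad R_{\rm cr}=-E_0'(1).$$
For $R>R_{\rm cr}$, concavity gives $E_{\rm r}(R)=R-H^\uparrow_{1/2}(X|B)_\rho<E_{\rm sp}(R)$, where $H^\uparrow_{1/2}(X|B)_\rho=-E_0(1)$.

## 3. Main Results

Write $\|\cdot\|_p$ for the Schatten norms and define
$$Z(t)=\Big\|\sum_x(p(x)\rho_x)^{\frac12+\mathrm it}\Big\|_2^2,\qquad \mathsf U(n,R)=\frac1{4M}\int_{\mathbb R}\frac{Z(t)^n}{\cosh\pi t}\,dt .$$

**Theorem 1 (Achievability).** *Under (A) there is $\delta_1>0$ such that, for each fixed $R\in(0,R_{\rm cr}+\delta_1)$, uniform random binning gives*
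$$P_{\rm e}^*(n,R)\le(1+o(1))\,\mathsf U(n,R).$$

The proof is in Section 5.1.

**Theorem 2 (Optimality).** *Under (A) there is $\delta_2>0$ such that, for each fixed $R\in(R_{\rm cr},R_{\rm cr}+\delta_2)$,*
$$P_{\rm e}^*(n,R)\ge(1-o(1))\,\mathsf U(n,R).$$

The proof is in Section 5.2. Lemma 4.1 evaluates the integral and gives the following.

**Corollary 3.** *Assume (A) and let $\delta=\min\{\delta_1,\delta_2\}$. For each fixed $R\in(R_{\rm cr},R_{\rm cr}+\delta)$,*
$$P_{\rm e}^*(n,R)=(1+o(1))\,\frac K{\sqrt n}\,e^{-n(R-H^\uparrow_{1/2}(X|B)_\rho)},\qquad K=\sqrt{\frac\pi{8v}}\sum_{t\in\mathcal L}\frac1{\cosh\pi t}.$$
*Here $v=-Z''(0)/Z(0)>0$, and $\mathcal L=\{t:Z(t)=Z(0)\}$ is a discrete subgroup of $\mathbb R$.*

## 4. Preliminaries and Notation

Assumption (A) is in force from now on. Constants $c,C>0$ depend only on the source and may change between occurrences. A quantity is *negligible* if it is $e^{-\Omega(n^{1/3})}$. All asymptotic estimates are uniform in the code. We write $\{X>Y\}$ for the positive spectral projection of $X-Y$.

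We use three standard inequalities [13].

- **Pinching:** if $\mathcal P$ is a pinching with $r$ projections and $X\ge0$, then $X\le r\mathcal P(X)$.
- **Gentle measurement:** if $X\ge0$, $\operatorname{Tr}X\le1$ and $\chi$ is a projection, then $\|X-\chi X\chi\|_1\le2\sqrt{\operatorname{Tr}(1-\chi)X}$.
- **Fuchs–van de Graaf:** states satisfy $\|\sqrt\xi\sqrt{\xi'}\|_1^2\le1-\frac14\|\xi-\xi'\|_1^2$.

### 4.1 The Tilted Source

Put $S_x=\sqrt{p(x)\rho_x/Z(0)}$, $S=\sum_xS_x$ and $\sigma=S^2$, so that $\sigma$ is a state. Fix eigendecompositions
$$S_x=\sum_is_{x,i}|x,i\rangle\langle x,i|,\qquad S=\sum_ls_l|l\rangle\langle l|.$$
All these eigenvalues lie in $[b,1]$ for some $b\in(0,1)$. We write $S_{\mathbf x}=\bigotimes_jS_{x_j}$, and $\mathbf S$ for the tensor power of $S$ on the positions under consideration.

Under the probability distribution $N(x,i,l)=s_{x,i}s_l|\langle l|x,i\rangle|^2$, let $h_1=-\mathbb E\log s_{x,i}$ and $h_0=-\mathbb E\log s_l$. Differentiating $E_0$ gives $R_{\rm cr}=h_1-h_0$.

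By (A),
$$\gamma:=\frac12\sum_{x,i,j}|\langle x,i|S|x,j\rangle|^2(\sqrt{s_{x,i}}-\sqrt{s_{x,j}})^2>0 .$$

Let $W(i|x)=s_{x,i}^2/\operatorname{Tr}S_x^2$ and $\varphi(x,i)=\log\frac{N(i|x)}{W(i|x)}$. Then $D:=\mathbb E\varphi>0$. Otherwise $N(i|x)=W(i|x)$, so $\langle x,i|S|x,i\rangle=c_xs_{x,i}$ with $c_x=\operatorname{Tr}S/\operatorname{Tr}S_x$. This gives $\sum_xc_x^{-1}\|S-c_xS_x\|_2^2=1-2+1=0$, contradicting (A).

A *label* is a pair of sequences $\alpha=(\mathbf x,\mathbf i)$. Put
$$|\alpha\rangle=\bigotimes_j|x_j,i_j\rangle,\qquad s_\alpha=\prod_js_{x_j,i_j},\qquad \psi_\alpha=|f(\mathbf x)\rangle\otimes|\alpha\rangle\in\mathbb C^M\otimes\mathcal H_B^{\otimes n}.$$
Regard the decoder as one POVM $\{\Pi_{\mathbf x}\}$ on this space. Then
$$\mathcal E:=Z(0)^{-n}P_{\rm e}=\sum_\alpha s_\alpha^2\langle\psi_\alpha,(1-\Pi_{\mathbf x})\psi_\alpha\rangle .$$
Let $\Gamma_{\alpha\alpha'}=\langle\psi_\alpha,\psi_{\alpha'}\rangle$. The matrix $\Gamma-1$ vanishes where $\mathbf x=\mathbf x'$.

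The weights
$$w_{\alpha\alpha'}=\frac{s_\alpha^2s_{\alpha'}^2}{s_\alpha^2+s_{\alpha'}^2}=\frac12\int_{\mathbb R}\frac{s_\alpha^{1+2\mathrm it}s_{\alpha'}^{1-2\mathrm it}}{\cosh\pi t}\,dt\tag{1}$$
form a positive semidefinite matrix. With $\phi(t)=Z(t)/Z(0)$,
$$\mathcal I_n:=\int_{\mathbb R}\frac{\phi(t)^n}{\cosh\pi t}\,dt=2\sum_{\alpha,\alpha'}w_{\alpha\alpha'}|\langle\alpha|\alpha'\rangle|^2 .\tag{2}$$
Both theorems compare $\mathcal E$ with $\mathcal I_n/(4M)$.

**Lemma 4.1.** *We have $v>0$, the set $\mathcal L$ is a discrete group, and $\mathcal I_n\sim\sqrt{2\pi/(nv)}\sum_{t\in\mathcal L}1/\cosh\pi t$.*

*Proof.* The function $\phi\ge0$ is the characteristic function of the symmetric variable $2\log(s_{x,i}/s_{x',i'})$ under the law $s_{x,i}s_{x',i'}|\langle x,i|x',i'\rangle|^2$. This variable has an atom $y\ne0$, since otherwise all $S_x$ would be equal. Hence $v>0$, $\mathcal L$ is a discrete group of periods of $\phi$, and $\phi(t)\le1-c(1-\cos ty)$.

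The last bound shows that $\int\phi^n\le C/\sqrt n$ over every unit interval. Apply Laplace's method on $[-T,T]$ with $T\notin\mathcal L$, and then let $T\to\infty$. ∎

### 4.2 Typical Projections

Let $I$ be a set of $\Omega(n)$ positions. A type of $(x,i)$ or of $l$ on $I$ is *typical* if its frequencies are within $n^{-1/3}$ of the corresponding marginal of $N$. Atypical types have negligible $N$-probability.

For $\mathbf a\in\mathcal X^I$, let $P^{\mathsf t}_{\mathbf a}$ project onto the vectors $|\mathbf a,\mathbf i\rangle$ of joint type $\mathsf t$, and let $P^I_{\mathbf a}$ be the sum over typical $\mathsf t$. Let $Q^I$ project onto the vectors $|\mathbf l\rangle$ of typical type. The eigenvalues of $S_{\mathbf a}$ on $P^I_{\mathbf a}$ are $e^{-|I|h_1+o(n)}$. Those of $\mathbf S$ on $Q^I$ are $e^{-|I|h_0+o(n)}$.

Let $G=(\operatorname{Tr}S^3)1-S$ and $\bar G=|I|^{-1}\sum_{j\in I}G_j$. Then $\|G\|_\infty\le1$ and $\operatorname{Tr}G\sigma=0$. Also $\bar G$ commutes with $Q^I$, and $\|\bar GQ^I\|_\infty=o(1)$. The next lemma says that $P^{\mathsf t}_{\mathbf a}$ moves vectors out of $Q^I$.

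**Lemma 4.2.** *For typical $\mathsf t$, the operator $X=e^{-|I|(h_0+h_1)}\sum_{\mathbf a}P^{\mathsf t}_{\mathbf a}Q^IP^{\mathsf t}_{\mathbf a}$ satisfies*
$$\operatorname{Tr}X\le e^{o(n)},\qquad \operatorname{Tr}[\{\bar G<\gamma/2\}X]\le e^{-|I|\gamma^2/2+o(n)}.$$

*Proof.* Let $U_x=\sum_iu_{x,i}|x,i\rangle\langle x,i|$ with independent uniform phases $u_{x,i}$. Averaging conjugation by $\bigotimes_jU_{a_j}$ is the pinching by joint types. Hence
$$X\le e^{o(n)}\,\mathbb E\,\xi_U^{\otimes|I|},\qquad \xi_U=\sum_xU_xS_x^{1/2}SS_x^{1/2}U_x^*.$$
Each $\xi_U$ is a state, and
$$\operatorname{Tr}S\xi_U\le\sum_{x,i,j}|\langle x,i|S|x,j\rangle|^2\sqrt{s_{x,i}s_{x,j}}=\operatorname{Tr}S^3-\gamma .$$
Thus $\operatorname{Tr}G\xi_U\ge\gamma$. The spectrum of $G$ has diameter at most one, so Hoeffding's inequality gives the claim. ∎

## 5. Error Probability at a Fixed Rate Above the Critical Rate (Large Deviation Regime)

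### 5.1 Achievability

*Proof of Theorem 1.* Take $\delta_1=\gamma^2/2$, and choose the values $f(\mathbf x)$ independently and uniformly.

Let $\Lambda=\operatorname{diag}(s_\alpha^2)$. Take the polar decomposition of the matrix with columns $s_\alpha^2\psi_\alpha$, and let $\vartheta_\alpha$ be the columns of its partial isometry. Then $\sum_\alpha|\vartheta_\alpha\rangle\langle\vartheta_\alpha|\le1$ and $\sum_\alpha s_\alpha^2\langle\vartheta_\alpha,\psi_\alpha\rangle=\operatorname{Tr}\sqrt{\Lambda\Gamma\Lambda}$. Bob measures with these vectors and outputs the $\mathbf x$-part of the label.

Use $1-|z|^2\le2(1-\operatorname{Re}z)$ and $\sqrt y=\frac1\pi\int_0^\infty\log(1+y/t^2)\,dt$ to get
$$\mathcal E\le2\big(\operatorname{Tr}\Lambda-\operatorname{Tr}\sqrt{\Lambda\Gamma\Lambda}\big)=-\frac2\pi\int_0^\infty\log\det(1+K_t)\,dt .\tag{3}$$
Here $K_t=D_t(\Gamma-1)D_t$ and $D_t=\Lambda(t^2+\Lambda^2)^{-1/2}$. Note that $\operatorname{Tr}K_t=0$ and $1+K_t\ge t^2/(1+t^2)$.

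We now show that $\Gamma-1$ is nearly positive. Take $I=[n]$ and $Q=Q^{[n]}$. Let $\Gamma'_{\alpha\alpha'}=\langle\psi_\alpha,Q\psi_{\alpha'}\rangle$ when both labels are typical, and $0$ otherwise. Then $\Gamma'\ge0$. Put $Y=\Gamma-1-\Gamma'$, and bound $\mathbb E\sum w_{\alpha\alpha'}|Y_{\alpha\alpha'}|^2$ using $w_{\alpha\alpha'}\le s_\alpha s_{\alpha'}$.

- Pairs with $\mathbf x\ne\mathbf x'$ contribute at most $M^{-1}\big(\operatorname{Tr}[(1-Q)\sigma^{\otimes n}]+2N^{\otimes n}(\alpha\text{ atypical})\big)$.
- Pairs with $\mathbf x=\mathbf x'$ contribute at most $e^{-2nh_1+o(n)}\sum_{\mathbf x}\|QP_{\mathbf x}^{[n]}Q\|_2^2$. Split into types and use $Q\le\{\bar G<\gamma/2\}$. Lemma 4.2 bounds this by $e^{-n(R_{\rm cr}+\gamma^2/2)+o(n)}$.

So $M\,\mathbb E\sum w_{\alpha\alpha'}|Y_{\alpha\alpha'}|^2$ is negligible.

For $y>-1$ we have $y-\log(1+y)\le\frac12y^2+y_-^2\log\frac1{1+y}$. Since $\Gamma'\ge0$, we also have $\|(K_t)_-\|_2\le\|D_tYD_t\|_2$. Therefore
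$$-\log\det(1+K_t)\le\tfrac12\|K_t\|_2^2+\log(1+t^{-2})\|D_tYD_t\|_2^2 .$$
Insert this in (3) and use
$$\int_0^\infty\frac{a^2a'^2\,dt}{(t^2+a^2)(t^2+a'^2)}=\frac{\pi aa'}{2(a+a')},\qquad\int_0^\infty\frac{a^2\log(1+t^{-2})}{t^2+a^2}\,dt=\pi a\log(1+1/a).$$
Apply the second identity with $a=\min\{s_\alpha^2,s_{\alpha'}^2\}$, which lies in $[b^{2n},2w_{\alpha\alpha'}]$. The result is
$$\mathcal E\le\frac12\sum_{\mathbf x\ne\mathbf x'}w_{\alpha\alpha'}|\Gamma_{\alpha\alpha'}|^2+Cn\sum w_{\alpha\alpha'}|Y_{\alpha\alpha'}|^2 .$$
By (2) and Lemma 4.1, the expectation is at most $(1+o(1))\mathcal I_n/(4M)$. ∎

### 5.2 Optimality

We test the overlaps of distinct sequences against a matrix $T$ indexed by labels. Its blocks are the operators $T_{\mathbf{xx}'}=\sum_{\mathbf i,\mathbf i'}T_{\alpha\alpha'}|\psi_\alpha\rangle\langle\psi_{\alpha'}|$. Define
$$\Delta(T)=\operatorname{Tr}[T(\Gamma-1)]=\sum_{\mathbf x\ne\mathbf x'}\operatorname{Tr}T_{\mathbf{xx}'} .$$
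A small error probability bounds $\Delta(T)$ from above. Positivity bounds the sum over *all* pairs from below, but above $R_{\rm cr}$ the terms $\mathbf x=\mathbf x'$ overwhelm that bound. We will insert a positive operator that suppresses these terms and barely changes the others.

**Proposition 5.1 (One-Shot Converse Bounds).** *Let $T$ be supported on a set $\mathcal A$ of labels with $s_\alpha\ge s$.*

*(a) If $0\le\chi\le1$ and $0\le c_\alpha\le\min\{s_\alpha^2,\bar c\}$ for all labels, then*
$$\sum_\alpha c_\alpha\langle\psi_\alpha,\chi\psi_\alpha\rangle\le2\bar c\operatorname{Tr}\chi+2\mathcal E.$$

*(b) If $T$ is Hermitian, then*
$$|\Delta(T)|\le2\Big(\mathcal E\sum_{\alpha,\alpha'}|T_{\alpha\alpha'}|^2/s_\alpha^2\Big)^{1/2}+2\|T\|_\infty\,\mathcal E/s^2.$$

*(c) If $\sum_{r=1}^n\varphi(x_r,i_r)\ge nD/2$ on $\mathcal A$, then for every integer $1\le j\le n$,*
$$|\Delta(T)|\le4\sqrt n\,(d/b)^j\|T\|_2\sqrt{\mathcal E}/s+4ne^{-jD/2}\|T\|_\infty\,\mathcal E/s^2 .$$

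*Proof.* By Naimark's theorem we may take the $\Pi_{\mathbf x}$ to be orthogonal projections on a larger space. Write $\psi_\alpha=\Pi_{\mathbf x}\psi_\alpha+e_\alpha$, so that $\mathcal E=\sum s_\alpha^2\|e_\alpha\|^2$.

(a) Use $\|\chi^{1/2}\psi_\alpha\|^2\le2\|\chi^{1/2}\Pi_{\mathbf x}\psi_\alpha\|^2+2\|e_\alpha\|^2$ and $\sum_\alpha\|\chi^{1/2}\Pi_{\mathbf x}\psi_\alpha\|^2\le\operatorname{Tr}\chi$.

(b) For $\mathbf x\ne\mathbf x'$,
$$\Gamma_{\alpha'\alpha}=\langle\Pi_{\mathbf x'}\psi_{\alpha'},e_\alpha\rangle+\langle e_{\alpha'},\Pi_{\mathbf x}\psi_\alpha\rangle+\langle e_{\alpha'},e_\alpha\rangle.$$
Bessel's inequality gives $\sum_{\alpha'}|\langle\Pi_{\mathbf x'}\psi_{\alpha'},e_\alpha\rangle|^2\le\|e_\alpha\|^2$, so Cauchy–Schwarz handles the first two terms. The third is a positive matrix on $\mathcal A$ of trace at most $\mathcal E/s^2$. Deleting its diagonal blocks at most doubles its trace norm.

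(c) Restrict $\Gamma$ to $\mathcal A$. It has the same nonzero spectrum as $\Psi=\sum_{\mathcal A}|\psi_\alpha\rangle\langle\psi_\alpha|$. Put $\ell=4n(d/b)^{2j}$, $\chi=\{\Psi>\ell\}$ and $\mathsf m=\operatorname{Tr}\chi\Psi\ge\ell\operatorname{Tr}\chi$.

For each label in $\mathcal A$, some cyclic interval $I$ of length $j$ has $\sum_I\varphi\ge jD/2$. So for one such $I$, the labels with this property form a set $\mathcal A_I$ with $\sum_{\mathcal A_I}\|\chi\psi_\alpha\|^2\ge\mathsf m/n$.

Let $\chi^+$ be the support projection of $(\operatorname{Tr}_I\chi)\otimes1_I$. Then $\chi^+\ge\chi$, $\operatorname{Tr}\chi^+\le d^{2j}\mathsf m/\ell$, and $\|\chi^+\psi_\alpha\|$ does not depend on $\mathbf i_I$.

Group all labels into classes that differ only in $\mathbf i_I$. On a class meeting $\mathcal A_I$, put $c_\alpha=s^2s_\alpha^2/\min s_{\alpha'}^2$, the minimum being over its members in $\mathcal A_I$. Put $c_\alpha=0$ elsewhere. Then $c_\alpha\le\min\{s_\alpha^2,s^2b^{-2j}\}$, and $c_\alpha\ge s^2$ on $\mathcal A_I$.

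Within a class, $c_\alpha$ is proportional to $W^{\otimes j}(\mathbf i_I|\mathbf x_I)$. Since $\mathbb E_We^{\varphi}=1$, Markov's inequality shows that $\mathcal A_I$ carries at most a fraction $e^{-jD/2}$ of the weight of the class. Part (a) for $\chi^+$ now gives
$$e^{jD/2}s^2\mathsf m/n\le s^2\mathsf m/(2n)+2\mathcal E .$$
Hence $\mathsf m\le4ne^{-jD/2}\mathcal E/s^2$. This bounds the trace norm of $(\Gamma-1)\{\Gamma>\ell\}$.

For $X=(\Gamma-1)\{\Gamma\le\ell\}$, part (b) gives
$$\|X\|_2^2=\Delta(X)\le2\|X\|_2\sqrt{\mathcal E}/s+2\ell\mathcal E/s^2.$$
So $\|X\|_2\le2\sqrt{\ell\mathcal E}/s$. Pairing $T$ with the two parts of $\Gamma-1$ proves (c). ∎

The next result says that every good code has a block of positions on which, after a negligible truncation, it behaves like random binning.

**Proposition 5.2 (Structure of Good Codes).** *For every $\epsilon>0$ there is $\lambda_0>0$ with the following property. Fix $\lambda\in(0,\lambda_0]$, let $m=\lceil\lambda n\rceil$, and let $n$ be large. Suppose a code has $|\log M-nR_{\rm cr}|\le m$ and $\mathcal E\le1/M$.*

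*Then there are a partition $[n]=I_0\cup I_1\cup J$ with $|J|=m\le|I_0|,|I_1|$, and a projection $\chi_0\le1\otimes Q^{I_0}\otimes Q^{I_1}$ commuting with $\mathbf S$, such that (a)–(c) hold. Here $\chi=\chi_0\otimes Q^J$, the set $\mathcal A$ consists of the labels typical on all three blocks, and for $\mathbf a\in\mathcal X^J$,*
$$V_{\mathbf a}=\chi_0\sum_{\mathbf y\in\mathcal X^{I_0\cup I_1}}\big(|f(\mathbf y,\mathbf a)\rangle\langle f(\mathbf y,\mathbf a)|\otimes P^{I_0}_{\mathbf y}\otimes P^{I_1}_{\mathbf y}\big)\chi_0 .$$

*(a) The quantity $\sum_{\mathcal A}s_\alpha\|(1-\chi)\mathbf S^{1/2}\psi_\alpha\|^2$ is negligible.*

*(b) $\big\|\sum_{\mathcal A}\chi|\psi_\alpha\rangle\langle\psi_\alpha|\chi\big\|_\infty\le e^{nR_{\rm cr}+\epsilon m}/M$.*

*(c) Every real bilinear form $\kappa$ on Hermitian matrices with all $\kappa(S_x,S_{x'})\ge0$ satisfies*
$$\sum_{\mathbf a,\mathbf a'}\operatorname{Tr}[V_{\mathbf a}V_{\mathbf a'}]\prod_{j\in J}\kappa(S_{a_j},S_{a'_j})\le\frac{e^{2(n-m)h_1+\epsilon m}}M\big(\kappa(S,S)+\epsilon\|\kappa\|\big)^m .$$

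The proof is in Appendix A.

Split $\mathcal A$ into polynomially many classes $\mathsf t$ according to the types on the three blocks. Let $\Psi_{\mathsf t}=\sum_{\alpha\in\mathsf t}|\psi_\alpha\rangle\langle\psi_\alpha|$. Let $T^{\mathsf{tt}'}$ have entries $\langle\psi_\alpha,\chi\psi_{\alpha'}\rangle$ for $\alpha\in\mathsf t$, $\alpha'\in\mathsf t'$, and zero elsewhere.

**Proposition 5.3 (Suppressing the Diagonal).** *There are $\eta\in(0,1)$ and $\epsilon\in(0,\eta/4]$, depending only on the source, with the following property. In the setting of Proposition 5.2 with $R=R_{\rm cr}+\eta\lambda/2$, there is an operator $O\ge(1-o(1))\chi$ such that, for all $\mathsf t,\mathsf t'$,*
$$\big|\Delta(T^{\mathsf{tt}'})-\operatorname{Tr}[O\Psi_{\mathsf t}\chi\Psi_{\mathsf t'}]\big|\le e^{2nh_1-\eta m/2+o(n)}/M .$$

The proof is in Appendix B.

*Proof of Theorem 2.* Take $\eta,\epsilon$ from Proposition 5.3 and the corresponding $\lambda_0$. Put $\delta_2=\eta\lambda_0/2$ and $\lambda=2(R-R_{\rm cr})/\eta$. Since $\mathcal I_n\le1$, we may assume $\mathcal E\le1/M$.

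On $\mathcal A$ define
$$T_{\alpha\alpha'}=w_{\alpha\alpha'}\langle\psi_\alpha,\chi\psi_{\alpha'}\rangle,\qquad\mathsf b=\sum_{\alpha,\alpha'\in\mathcal A}w_{\alpha\alpha'}|\langle\psi_\alpha,\chi\psi_{\alpha'}\rangle|^2 .$$
The weights depend only on the classes and equal $e^{-2nh_1+o(n)}$. By (1), $\sum w_{\mathsf{tt}'}\Psi_{\mathsf t}\chi\Psi_{\mathsf t'}\ge0$. Proposition 5.3 therefore gives
$$\Delta(T)\ge(1-o(1))\,\mathsf b-e^{-\Omega(n)}/M .\tag{4}$$

By Proposition 5.2(b), $\|T^{\mathsf{tt}'}\|_\infty\le e^{-\eta m/4+o(n)}$. Since $w_{\alpha\alpha'}(s_\alpha^{-2}+s_{\alpha'}^{-2})=1$, symmetry gives $\sum|T_{\alpha\alpha'}|^2/s_\alpha^2=\mathsf b/2$. Proposition 5.1(b) thus yields
$$\Delta(T)\le\sqrt{2\mathsf b\mathcal E}+e^{-\Omega(n)}/M .\tag{5}$$

It remains to bound $\mathsf b$ from below. Let $X_t=\sum_\alpha s_\alpha^{1+2\mathrm it}|\psi_\alpha\rangle\langle\psi_\alpha|$. Let $X_t'$ be the same sum restricted to $\mathcal A$ and compressed by $\chi$. By (1),
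$$\mathsf b=\frac12\int\frac{\|X'_t\|_2^2}{\cosh\pi t}\,dt .$$
Put $\bar X_t=M^{-1}1\otimes(\sum_xS_x^{1+2\mathrm it})^{\otimes n}$. Then $\langle\bar X_t,X_t\rangle=\|\bar X_t\|_2^2=\phi(t)^n/M$.

The operator $M\mathbf S^{-1/2}\bar X_t\mathbf S^{-1/2}$ is a contraction. With $\nu_\alpha=\sqrt{s_\alpha}\,\mathbf S^{1/2}\psi_\alpha$, whose squared norms sum to one, this gives
$$M|\langle\bar X_t,X_t-X_t'\rangle|\le\sum_{\alpha\notin\mathcal A}\|\nu_\alpha\|^2+2\sum_{\alpha\in\mathcal A}\|\nu_\alpha\|\,\|(1-\chi)\nu_\alpha\| .$$
The right side is negligible by typicality and Proposition 5.2(a).

Now use $\|X_t'\|_2^2\ge2\operatorname{Re}\langle\bar X_t,X_t'\rangle-\|\bar X_t\|_2^2$ and Lemma 4.1. They give $\mathsf b\ge(1-o(1))\mathcal I_n/(2M)$. In particular, the error terms in (4) and (5) are $o(\mathsf b)$. Hence
$$\mathcal E\ge(1-o(1))\,\mathsf b/2\ge(1-o(1))\,\mathcal I_n/(4M).\qquad∎$$

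## 6. Discussion

Under (A), and at rates just above $R_{\rm cr}$, no encoder improves on random binning by a constant factor. Some hypothesis on the source is necessary. If $B$ is independent of a nonuniform $X$, the problem is ordinary source coding, where the exponent equals $E_{\rm sp}$ above the critical rate as well.

The interval given by the proof is small, and we have not optimized it. The results do not cover singular states. Nor do they cover sources for which $S$ commutes with every $S_x$, such as classical sources and equiprobable depolarized BB84 states. The largest interval on which Corollary 3 holds remains to be determined.

## Appendix A. Proof of Proposition 5.2

Let $I_*$ be the last $m_1$ positions and $I_0$ the others. Put $\tau_x=S^{1/2}S_xS^{1/2}$ and
$$\tau^\theta_x=(1+\theta)\tau_x-\theta(\operatorname{Tr}\tau_x)\sigma,$$
which is positive for small $\theta\ge0$. On $I_0$ put $\tilde\tau_{\mathbf y}=Q^{I_0}\mathbf S^{1/2}S_{\mathbf y}P_{\mathbf y}^{I_0}\mathbf S^{1/2}Q^{I_0}$. Define
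$$\omega^\theta=\sum_{\mathbf x}|f(\mathbf x)\rangle\langle f(\mathbf x)|\otimes\tilde\tau_{\mathbf x_{I_0}}\otimes\tau^\theta_{\mathbf x_{I_*}},\qquad\bar\omega=M^{-1}1\otimes\sigma^{\otimes n}.$$
Note that $\operatorname{Tr}\omega^\theta\le1$.

**Lemma A.1.** *For every $\epsilon'>0$, the following holds if $m_1/n$ tends to a sufficiently small positive constant and $n$ is large. If $|\log M-nR_{\rm cr}|\le m_1$ and $\mathcal E\le1/M$, then every $0\le\chi\le1$ satisfies*
$$\operatorname{Tr}\chi\omega^0\le e^{\epsilon'm_1}\big(\sqrt{\operatorname{Tr}\chi\bar\omega}+e^{-m_1}\big).$$

*Proof.* Pinch by the types of $\mathbf l$ on $I_0$ and $I_*$. At a polynomial cost, we may assume that $\chi$ is supported on one pair of types, typical on $I_0$. There $\mathbf S$ equals a scalar $s_0$.

For a count vector $\mathsf t\in\mathbb Z^{\mathcal X\times[d]}$, put
$$\mu(\mathsf t)=\sum_{\alpha\text{ of type }\mathsf t}s_0s_\alpha\langle\psi_\alpha,\chi\psi_\alpha\rangle,\qquad y(\mathsf t)=\log\frac M{s_0}+\sum_{x,i}\mathsf t_{x,i}\log s_{x,i}.$$
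Then $\operatorname{Tr}\chi\omega^0$ is at most a sum of polynomially many $\mu(\mathsf t)$, each with $|y(\mathsf t)|\le Cm_1$. Let $q=\sqrt{\operatorname{Tr}\chi\bar\omega}+e^{-m_1}$. Proposition 5.1(a) gives
$$\mu(\mathsf t)\le2e^{y(\mathsf t)}\operatorname{Tr}\chi\bar\omega+2e^{-y(\mathsf t)}\le4q\,e^{|y(\mathsf t)+\log q|}.\tag{6}$$

This bound is good only near $y=-\log q$. We extend it by showing that $\mu$ is smooth in one direction.

By (A), choose $x,i,j$ with $s_{x,i}\ne s_{x,j}$ and $\langle x,i|S|x,j\rangle\ne0$. Use the phases of Lemma 4.2, and put $z=u_{x,i}/u_{x,j}$ and $\xi=S_x^{1/2}SS_x^{1/2}$. The $(i,j)$ entry shows that $\|\xi-U_x\xi U_x^*\|_1\ge c|1-z|$. By the Fuchs–van de Graaf inequality,
$$\|S^{1/2}S_xU_xS^{1/2}\|_1=\|\sqrt\xi\,U_x\sqrt\xi\|_1\le\operatorname{Tr}\tau_x-c|1-z|^2 .$$
For every other letter $x'$, the corresponding norm is at most $\operatorname{Tr}\tau_{x'}$. Hence
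$$\Big|\sum_{\mathsf t}\mu(\mathsf t)u^{\mathsf t}\Big|\le e^{-cn|1-z|^2}.$$

Let $\nabla$ be the difference operator in either direction $\pm(\mathbf 1_{x,i}-\mathbf 1_{x,j})$. Fourier inversion gives
$$\sup|\nabla^k\mu|\le\sup_{r\ge0}r^ke^{-cnr^2}\le(Ck/n)^{k/2}.$$

Each step in this direction changes $y$ by a fixed nonzero amount. So each relevant $\mathsf t$ lies $r\le Cm_1$ steps from a lattice point $\mathsf t_0$ with $|y(\mathsf t_0)+\log q|\le C$. For $1\le k\le m_1$, Newton's formula and (6) give
$$\mu(\mathsf t)\le\sum_{g<k}\binom rg|\nabla^g\mu(\mathsf t_0)|+\binom rk\sup|\nabla^k\mu|\le\Big(\frac{Cm_1}k\Big)^k\Big(q+\Big(\frac{Ck}n\Big)^{k/2}\Big).$$
Choose $k/m_1$ to be a small constant, so that the first factor is at most $e^{\epsilon'm_1/2}$. Then take $m_1/n$ so small that $(Ck/n)^{k/2}\le e^{-m_1}\le q$. ∎

*Proof of Proposition 5.2.* We choose, in this order, a small $\zeta$, a large $A$, a small $\theta$ with $\theta^2\le1/A$, and $\lambda_0$. Put $m_1=\lceil m/\theta^2\rceil$. Take $\lambda_0$ so small that $m_1\le n/2$ and Lemma A.1 holds with $e^{\epsilon'm_1}\le e^{\zeta m/4}$.

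**Step 1: truncating $\omega^\theta$.** Since $\tau_x^\theta-\tau_x$ is traceless, $\sum_x\operatorname{Tr}[(\tau_x^\theta)^2\tau_x^{-1}]\le1+C\theta^2$. By Cauchy–Schwarz, every $0\le\chi'\le1$ therefore satisfies
$$(\operatorname{Tr}\chi'\omega^\theta)^2\le e^{C\theta^2m_1}\operatorname{Tr}\chi'\omega^0 .$$
Take $\chi'=\{\mathcal P(\omega^\theta)>e^{Am}\bar\omega\}$, where $\mathcal P$ pinches by the eigenspaces of $\bar\omega$. Then $\operatorname{Tr}\chi'\bar\omega\le e^{-Am}$. For large $A$, Lemma A.1 gives $\operatorname{Tr}\chi'\omega^\theta\le e^{-Am/5}$.

Put $\omega_1=(1-\chi')\omega^\theta(1-\chi')$. Pinching and gentle measurement give
$$\omega_1\le e^{Am+o(n)}\bar\omega,\qquad\|\omega^\theta-\omega_1\|_1\le2e^{-Am/10}.$$

**Step 2: choosing $J$.** The maps $\mathsf E_j(X)=\operatorname{Tr}_j(X)\otimes\sigma_j$ are commuting orthogonal projections for the Hilbert norm $\|X\|_*=\|\bar\omega^{-1/4}X\bar\omega^{-1/4}\|_2$. Hölder's inequality gives $\|X\|_1\le\|X\|_*$. Step 1 gives $\|\omega_1\|_*^2\le e^{Am+o(n)}$.

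The channel $\mathcal N=\prod_{j\in I_*}\frac{\mathrm{id}+\theta\mathsf E_j}{1+\theta}$ maps $\omega^\theta$ to $\omega^0$. On a joint eigenspace where exactly $a$ of these $\mathsf E_j$ vanish, it multiplies by $(1+\theta)^{-a}$.

Put $j_0=\lceil\zeta m/\log(1/\zeta)\rceil$ and $\mathsf D_I=\prod_{j\in I}(\mathrm{id}-\mathsf E_j)$. For a uniform $j_0$-subset $I\subset I_*$, orthogonality gives
$$\mathbb E\|\mathsf D_I\mathcal N\omega_1\|_*^2\le\max_a\,(a/m_1)^{j_0}e^{-\theta a}\,\|\omega_1\|_*^2\le\theta^{j_0}e^{Am+o(n)},$$
where we used $j_0\le\theta^2m_1$. Consequently, for $A$ large and then $\theta$ small,
$$\mathbb E\|\mathsf D_I\omega^0\|_1\le\theta^{j_0/2}e^{Am/2+o(n)}+2^{m+1}e^{-Am/10}\le\big(\zeta/(2d^2)\big)^m .$$
An $m$-set has at most $2^m$ subsets. Averaging over $m$-subsets of $I_*$ therefore yields a set $J$ with
$$\|\mathsf D_I\omega^0\|_1\le(\zeta/d^2)^m\quad\text{for all }I\subset J\text{ with }|I|=j_0 .\tag{7}$$
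Put $I_1=I_*\setminus J$.

**Step 3: choosing $\chi_0$.** Write $\omega^0=\sum_{\mathbf a\in\mathcal X^J}\Omega_{\mathbf a}\otimes\tau_{\mathbf a}$, where $\Omega_{\mathbf a}$ collects the terms with $\mathbf x_J=\mathbf a$. Fix a Hermitian basis $Y_0=1,Y_1,\dots,Y_{d^2-1}$ with $\|Y_r\|_\infty\le1$ and $\operatorname{Tr}\sigma Y_r=0$ for $r\ge1$. Define
$$\hat\Omega_{\mathbf r}=\operatorname{Tr}_J[Y_{\mathbf r}\omega^0]=\sum_{\mathbf a}\operatorname{Tr}[Y_{\mathbf r}\tau_{\mathbf a}]\,\Omega_{\mathbf a}.$$
Always $\pm\hat\Omega_{\mathbf r}\le\hat\Omega_{\mathbf 0}$. Let $|\mathbf r|$ count the nonzero entries of $\mathbf r$. If $|\mathbf r|\ge j_0$, inserting $\mathsf D_I$ on $j_0$ of them leaves $\hat\Omega_{\mathbf r}$ unchanged, so (7) bounds its trace norm. Hence
$$\Sigma=\hat\Omega_{\mathbf 0}+\zeta^{-m}\sum_{|\mathbf r|\ge j_0}|\hat\Omega_{\mathbf r}|$$
has trace at most $2$.

Let $\bar\omega_0=\operatorname{Tr}_J\bar\omega$, and let $\mathcal P$ now pinch by the types of $\mathbf l$ on $I_0$ and $I_1$. Define
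$$\chi_0=\{\mathcal P(\Sigma)\le e^{\zeta m}\bar\omega_0\}\,(1\otimes Q^{I_0}\otimes Q^{I_1}).$$
The complement of the first factor has $\bar\omega_0$-weight at most $2e^{-\zeta m}$. By Lemma A.1, its $\omega^0$-weight is at most $3e^{-\zeta m/4}$. Together with typicality, this proves (a).

**Step 4: the norm bounds.** The pinching inequality and the choice of $j_0$ give, for every $\mathbf r$,
$$\pm\chi_0\hat\Omega_{\mathbf r}\chi_0\le e^{2\zeta m+o(n)}\zeta^{|\mathbf r|}\chi_0\bar\omega_0 .$$
Put $\Theta_{\mathbf a}=e^{(n-m)h_1}\mathbf S^{-1/2}\chi_0\Omega_{\mathbf a}\chi_0\mathbf S^{-1/2}$, and define $\hat\Theta_{\mathbf r}$ likewise. Then
$$V_{\mathbf a}\le e^{o(n)}\Theta_{\mathbf a},\qquad\|\hat\Theta_{\mathbf r}\|_\infty\le q_0\zeta^{|\mathbf r|},\qquad q_0=e^{(n-m)R_{\rm cr}+2\zeta m+o(n)}/M .$$

Let $(Y_r^\vee)$ be the basis dual to $(S^{1/2}Y_rS^{1/2})$. Then $Y_0^\vee=S$ and
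$$\sum_{\mathbf a}\Theta_{\mathbf a}\otimes S_{\mathbf a}=\sum_{\mathbf r}\hat\Theta_{\mathbf r}\otimes Y^\vee_{\mathbf r}.\tag{8}$$
Conjugate by $\mathbf S^{-1/2}$ on $J$ and use the triangle inequality. This bounds (8) by $q_0(1+C\zeta)^m\,1\otimes S^{\otimes m}$. Since $P^J_{\mathbf a}\le e^{mh_1+o(n)}S_{\mathbf a}$, compressing by $Q^J$ proves (b) for small $\zeta$.

In (c) the products are nonnegative, so we may replace $V_{\mathbf a}$ by $e^{o(n)}\Theta_{\mathbf a}$. By (8), the sum is then at most
$$e^{o(n)}(\operatorname{Tr}\chi_0)\,q_0^2\,\big(\kappa(S,S)+C\zeta\|\kappa\|\big)^m .$$
Finally $\operatorname{Tr}\chi_0\le Me^{2(n-m)h_0+o(n)}$, which proves (c) for small $\zeta$. ∎

## Appendix B. Proof of Proposition 5.3

Put $k=\lceil\eta m\rceil$, $L=\lceil16/\gamma^2\rceil$, $\beta=e^{2nh_1}/M$ and $T=T^{\mathsf{tt}'}$. By Proposition 5.2(b), $\|T\|_\infty\le1$. The constants $C$ below do not depend on $\eta$ or $\epsilon$.

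**Step 1: the operator $O$.** Let $\bar G$ be the average of $G$ over $J$. Define
$$O=\mathsf p(\bar G^2),\qquad\mathsf p(y)=\Pr[\operatorname{Bin}(Lk,y)<k].$$
Then $0\le O\le1$. Markov's inequality gives $1-\mathsf p(y)\le Ly$, so $O\ge(1-o(1))Q^J\ge(1-o(1))\chi$. For $y\ge\gamma^2/4$, we have $\mathsf p(y)\le e^{k-Lky/2}\le e^{-k}$. Expanding the binomial tail gives
$$1-O=\sum_{g=2k}^{2Lk}c_g\bar G^g,\qquad\sum_g|c_g|\le3^{Lk}.$$

The quantity to be bounded is
$$\sum_{\mathbf x\ne\mathbf x'}\operatorname{Tr}[(1-O)T_{\mathbf{xx}'}]-\sum_{\mathbf x}\operatorname{Tr}[OT_{\mathbf{xx}}].\tag{9}$$
For the second sum, Cauchy–Schwarz reduces to $\mathsf t=\mathsf t'$. Take $\eta<\gamma^2/2$, and use Lemma 4.2 on $J$ together with $\operatorname{Tr}V_{\mathbf a}\le e^{(n-m)(h_0+h_1)+o(n)}$. This bounds the second sum by
$$e^{n(h_0+h_1)-k+o(n)}=\beta e^{-\eta m/2+o(n)}.\tag{10}$$

**Step 2: rewriting the first sum.** Draw $p_1,\dots,p_g$ independently and uniformly from $J$. Let $I$ be the set of positions drawn, $G_p=G_{p_1}\cdots G_{p_g}$, and $S_{\mathbf x,I}=\bigotimes_{j\in I}S_{x_j}$. Define
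$$T^{(g)}_{\mathbf{xx}'}=\mathbb E\big[S_{\mathbf x,I}^{-1}\,T_{\mathbf{xx}'}\,G_p\,S_{\mathbf x,I}\big].$$
By cyclicity, $\operatorname{Tr}T^{(g)}_{\mathbf{xx}'}=\operatorname{Tr}[\bar G^gT_{\mathbf{xx}'}]$. So the first sum in (9) equals $\Delta(T')$, where $T'=\sum_gc_gT^{(g)}$.

The matrix $T^{(g)}$ is supported on labels that differ from a label of $\mathcal A$ in at most $g$ entries of $\mathbf i$. Splitting its rows according to $\mathbf x_I$ gives
$$\|T^{(g)}\|_\infty\le(|\mathcal X|/b)^g.\tag{11}$$

**Step 3: the Hilbert–Schmidt norm.** We claim that, for $1\le g\le m$,
$$\|T^{(g)}\|_2\le\sqrt\beta\,e^{C\epsilon m+o(n)}(Cg/m)^{g/2}.\tag{12}$$
For $\mathbf x_J=\mathbf a$ and $\mathbf x_J'=\mathbf a'$, the tensor factor of $T^{(g)}_{\mathbf{xx}'}$ on $J$ is
$$F_{\mathbf{aa}'}=\mathbb E\big[S_{\mathbf a,I}^{-1}P^{\mathsf t}_{\mathbf a}Q^JP^{\mathsf t'}_{\mathbf a'}G_pS_{\mathbf a,I}\big],$$
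where $\mathsf t,\mathsf t'$ now denote the types on $J$. Summing over the other positions gives
$$\|T^{(g)}\|_2^2\le\|F\|_V^2:=\sum_{\mathbf a,\mathbf a'}\operatorname{Tr}[V_{\mathbf a}V_{\mathbf a'}]\,\|F_{\mathbf{aa}'}\|_2^2 .$$

Take independent uniform diagonal unitaries $U_x,U'_x$ in the eigenbasis of $S_x$, and $U_*$ in that of $S$. Put $U_{xx'}=U_xU_*U'_{x'}$. Type projections are Fourier coefficients, so
$$P^{\mathsf t}_{\mathbf a}Q^JP^{\mathsf t'}_{\mathbf a'}=\mathbb E_U\Big[\mathsf e(U)\bigotimes_jU_{a_ja'_j}\Big],$$
where $\mathsf e$ is a sum of polynomially many characters and does not depend on $\mathbf a,\mathbf a'$.

For $|z|\le1$ define
$$F^z_{xx'}=S_x^{1/2}U_{xx'}S_{x'}^{1/2}+S_x^{-1/2}U_{xx'}S_{x'}(e^{zG}-1)S_xS_{x'}^{-1/2}.$$
Let $s,s'=e^{-mh_1+o(n)}$ be the eigenvalues belonging to the two types. The multinomial theorem gives
$$s^{1/2}s'\,F_{\mathbf{aa}'}S_{\mathbf a'}^{-1/2}=\frac{g!}{m^g}\,[z^g]\;\mathbb E_U\Big[\mathsf e(U)\bigotimes_jF^z_{a_ja_j'}\Big].\tag{13}$$

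Expanding in $z$ shows that $\|F^z_{xx'}\|_2^2\le\kappa(S_x,S_{x'})$, where
$$\kappa(X,Y)=\operatorname{Tr}[XU_*YU_*^*]+2\operatorname{Re}\big(z\operatorname{Tr}[YGX]\big)+C|z|^2\operatorname{Tr}X\operatorname{Tr}Y .$$
The linear term contains no phases; this is the purpose of the conjugation in Step 2. It vanishes at $X=Y=S$, because $\operatorname{Tr}G\sigma=0$. Thus $\kappa(S,S)\le1+C|z|^2$ and $\|\kappa\|\le C$. Proposition 5.2(c) gives
$$\|(F^z)^{\otimes m}\|_V^2\le e^{2(n-m)h_1+C\epsilon m+C|z|^2m}/M .$$
Apply Cauchy's coefficient estimate to (13) on the circle $|z|^2=g/m$. On the right support of $F_{\mathbf{aa}'}$ we have $S_{\mathbf a'}\le s'b^{-g}$. These bounds prove (12).

**Step 4: choosing the constants.** For small $\eta$, (11) and (12) give
$$\|T'\|_\infty\le C^k,\qquad\|T'\|_2\le\sqrt\beta\,e^{C\epsilon m+o(n)}(C\eta)^k .$$
On the support of $T'$ we have $s_\alpha\ge e^{-nh_1-o(n)}b^{2Lk}$. For small $\eta$, we also have $\sum\varphi\ge nD/2$ there. Proposition 5.1(c) with $j=L'k$, for an integer $L'$, therefore yields
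$$|\Delta(T')|\le\beta e^{o(n)}\Big[e^{C\epsilon m}\big(C\eta(d/b)^{L'}\big)^k+\big(Ce^{-L'D/2}\big)^k\Big].$$

Choose the constants in this order.

1. Take $L'$ so that $Ce^{-L'D/2}\le e^{-1}$.
2. Take $\eta$ small enough for the earlier requirements, for $L'k\le n$ and $2Lk\le m$, and for $C\eta(d/b)^{L'}\le e^{-2}$.
3. Take $\epsilon\le\min\{\eta/4,\eta/C\}$.

Then $|\Delta(T')|\le\beta e^{-k+o(n)}$. Together with (9) and (10), this proves the proposition. ∎
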